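\documentclass[letterpaper]{article}

\usepackage[letterpaper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Sharp Data Requirements for Guaranteed Reachability of Fully Actuated Systems with Unknown Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The guaranteed reachability set of an unknown control system consists of the states reachable under all dynamics that agree with given Lipschitz bounds and with the local dynamics observed so far. This paper determines how many exact observations are needed to bring that set within Hausdorff distance $\eps$ of the true reachable set. We consider bounded, uniformly fully actuated control-affine systems in a fixed dimension $n\geq2$, on a fixed time horizon. For every such system with Lipschitz derivatives, provided that the assumed Lipschitz bound on its input matrix is not tight, the least number of observations has order $\eps^{-(n+1)/2}$ for $n\leq4$, order $\eps^{-3}\log^4(1/\eps)$ for $n=5$, and order $\eps^{-(2n-1)/3}$ for $n\geq6$. Given a bound on second derivatives to guide the sampling, two rounds of observations attain these orders. For merely Lipschitz systems, the worst-case order for the best set of observations is $\eps^{-(2n+1)/3}$, although a deterministic sampling rule that works for all such systems needs order $\eps^{-n}$. In both settings, we also find the optimal order of the length of a curve carrying the observations.
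\end{abstract}

\section{Introduction}

Consider a damaged vehicle whose operator must commit to a destination. The old model of the vehicle is no longer valid, but short test maneuvers reveal how it responds to its inputs at the states that it visits. Each test may add to the list of destinations that are certain to be reachable, and each test uses time and fuel. The operator would thus like to know how much testing is needed before that list contains nearly everything the vehicle can do.

\citet{Orn19} formalized such a list as the \textit{guaranteed reachability set (GRS)}, the intersection of the reachable sets of all systems consistent with the available knowledge. That work underapproximates the GRS when the knowledge consists of Lipschitz bounds and the local dynamics at one state. It ends by proposing to use local dynamics at many states of a trajectory, so as to move the GRS closer to the true reachable set. We determine how far this proposal can go.

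Observations on a grid of order $\eps^{-n}$ states suffice to reduce the Hausdorff distance between the two sets to $\eps$. The primary contribution of this paper is to find the optimal order, both for the number of observed states and for the length of a curve that contains them. For the first of these quantities, the answer changes form in dimension five, and for the second in dimension three. Define
\begin{equation}
\label{rates}
\Phi_n(\eps)=\begin{cases}
\eps^{-(n+1)/2}, & n\leq4,\\
\eps^{-3}\log^4(1/\eps), & n=5,\\
\eps^{-(2n-1)/3}, & n\geq6,
\end{cases}
\qquad
\Psi_n(\eps)=\begin{cases}
\eps^{-1/2}, & n=2,\\
\eps^{-1}\log^2(1/\eps), & n=3,\\
\eps^{-(2n-3)/3}, & n\geq4.
\end{cases}
\end{equation}
We consider bounded, uniformly fully actuated systems with exact observations, fix the dimension $n\geq2$ and the horizon, and let $\eps\to0$. We obtain the following results.

\begin{enumerate}[(i)]
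\item If the dynamics have Lipschitz derivatives, order $\Phi_n(\eps)$ states on a curve of length of order $\Psi_n(\eps)$ suffice (Theorem~\ref{upper}). If, in addition, the assumed Lipschitz bound on the input matrix is not tight, both orders are necessary for \textit{every individual} such system (Theorem~\ref{lower}).
\item For merely Lipschitz dynamics, orders $\eps^{-(2n+1)/3}$ and $\eps^{-(2n-2)/3}$ suffice (Theorem~\ref{upper}), and they are necessary in the worst case (Theorem~\ref{rough}).
\item The optimal states depend on the unknown system. In case (i), two rounds of observations attain the optimal orders, given a bound on second derivatives to guide the sampling (Proposition~\ref{tworounds}). In case (ii), no deterministic rule improves on the order $\eps^{-n}$ for all systems (Proposition~\ref{blind}).
\end{enumerate}

The lower bounds concern the GRS itself, so they apply to every method of underapproximating it. The upper bounds are attained by an elementary version of the guaranteed velocity method of \citet{Orn19}. Hence, at the level of these orders, nothing can be gained by processing the same knowledge in a more elaborate way.

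The paper is organized as follows. Section~\ref{motiv} discusses earlier work and explains the exponents, and Section~\ref{probst} states the problem. Section~\ref{gvel} gives a test for membership in the GRS. Section~\ref{reach} studies the geometry of the true reachable set, which Section~\ref{place} uses to place the observations. Section~\ref{neces} proves the lower bound in (i). Section~\ref{exa} constructs the examples behind (ii) and (iii), and Section~\ref{conc} lists open questions.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\BB(x;r)$ for a closed ball in $\RR^n$. For a set $S$, $|S|$ is its cardinality, $d(x,S)$ is the distance from $x$ to $S$, and $d_S(x)=\min\{d(x,S),1\}$. A set is \textit{$w$-separated} if its distinct elements are at distance at least $w$. We write $A\asymp B$ if $A/B$ is bounded above and below by positive constants for all small $\eps$.

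\section{Motivation and Overview}
\label{motiv}

Our model of observations comes from \citet{Ornetal17}, who recover local dynamics to arbitrary precision along one run of a system. The underapproximation of \citet{Orn19} has since been enlarged \citep{ShaOrn22,ShaOrn23}, extended to manifolds \citep{ShaOrn24}, and used for control synthesis \citep{Menetal24}. These underapproximations start from the dynamics at one state. \citet{Djeetal20} use observations at many states, but compute overapproximations. We are not aware of earlier bounds on the amount of data needed for the GRS to approach the true reachable set.

The closest lower bounds concern other forms of data or other guarantees. \citet{Liuetal26} show that, up to logarithms, order $\eps^{-n}$ independent endpoint samples are necessary and sufficient to estimate the image of a regular set under an uncontrolled Lipschitz flow. \citet{Dieetal25} obtain the same exponent for turning probabilistic guarantees into deterministic ones, and \citet{Huaetal26} bound from below the width of a certified tube around one fixed plan. Our problem admits smaller exponents because trajectories can be steered toward the states where the dynamics are known.

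The exponents in \eqref{rates} have the following informal explanation. The loss of guaranteed progress along a trajectory is proportional to the integral of its distance from the observed states. An arc of duration $s$ therefore needs about $s^2/\eps$ observations. A lateral displacement $w$ made over time $s$ costs about $w^2/s$, so trajectories with time $s$ remaining can share their past if they are within $\sqrt{\eps s}$ of each other. About $(\eps s)^{-(n-1)/2}$ arcs are thus needed at that stage. Their number of observations and their total length are about
\begin{equation}
\label{scale}
\eps^{-(n+1)/2}s^{(5-n)/2}\qquad\textrm{and}\qquad\eps^{-(n-1)/2}s^{(3-n)/2}.
\end{equation}
For $s<\eps^{1/3}$, neighboring arcs can use the same observations. Depending on $n$, the dominant stage is $s\approx1$, or $s\approx\eps^{1/3}$, or all stages contribute equally. If the dynamics are only Lipschitz, a lateral displacement may cost a further $ws$, which prevents merging over distances larger than $\eps^{2/3}$.

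Several of our tools have precedents. Exponent $(n-1)/2$ is familiar from the approximation of convex bodies \citep{Dud74}. For the single integrator, our network of arcs is a close relative of Euclidean Steiner shallow-light trees \citep{Sol15,Froetal26}, and lower bounds from disjoint tubes appear in the related study of spanners \citep{BhoTot20}. Lemmas~\ref{balls} and~\ref{cover} are versions of known interior ball and interior cone properties \citep{CanFra06,Baretal09}; we prove them in the form that we need. Lemma~\ref{merge} follows the principle of \citet{Mat91} that nearby optimal trajectories are nearly parallel.

\section{Problem Statement}
\label{probst}

We fix $n\geq2$ and $T>0$, and consider the system
\begin{equation}
\label{consys}
\dot x=F(x,u)=f(x)+G(x)u,\qquad x(0)=0,
\end{equation}
with $f:\RR^n\to\RR^n$, $G:\RR^n\to\RR^{n\times n}$, and measurable inputs with values in $\cU=\BB(0;1)$. Numbers $L_f\geq0$, $L_G>0$, and $M\geq2$ are given. The first assumption below holds throughout the paper. The other two are used only where stated.

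\begin{assumption}
\label{a1}
Numbers $L_f$ and $L_G$ are Lipschitz bounds for $f$ and $G$. For all $x$, matrix $G(x)$ is invertible, and $\|f(x)\|$, $\|G(x)\|$, and $\|G(x)^{-1}\|$ are at most $M$.
\end{assumption}

\begin{assumption}
\label{a2}
Functions $f$ and $G$ are differentiable, and their derivatives have a Lipschitz bound $L_D$.
\end{assumption}

\begin{assumption}
\label{a3}
Function $G$ has a Lipschitz bound strictly smaller than $L_G$.
\end{assumption}

For $a\in[0,1]$, an \textit{$a$-trajectory} is a solution of $\dot x=F(x,u)$ with $\|u\|\leq a$. We denote by $R_a(t,x)$ the set of endpoints of $a$-trajectories of duration $t$ that start at $x$, and put $R_a(t)=R_a(t,0)$. These sets are compact \citep{BrePic07}. The true reachable set is $R=R_1(T)$.

A \textit{sample set} is a compact set $S\ni0$ on which $f$ and $G$ are known. Let $\cD_{con}(S)$ consist of all pairs $(\hat f,\hat G)$ that have Lipschitz bounds $L_f$ and $L_G$ and agree with $(f,G)$ on $S$. Writing $R^{\hat f,\hat G}$ for the set reachable from $0$ at time $T$ under such a pair, we define the GRS and its error by
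\begin{equation*}
R^\cG_S=\bigcap_{(\hat f,\hat G)\in\cD_{con}(S)}R^{\hat f,\hat G},\qquad e(S)=\sup_{y\in R}d(y,R^\cG_S).
\end{equation*}
As $R^\cG_S\subseteq R$, the error is the Hausdorff distance between the two sets, and is infinite if the GRS is empty. The setting of \citet{Orn19} is $S=\{0\}$. Assumption~\ref{a2}, when made, describes only the true system and does not change $\cD_{con}(S)$.

\begin{problem}
Let $\ell(S)$ be the infimum of the lengths of curves containing $S$. Determine the orders, as $\eps\to0$, of
$$\cN(\eps)=\inf\{|S|~:~e(S)\leq\eps\}\qquad\textrm{and}\qquad\cL(\eps)=\inf\{\ell(S)~:~e(S)\leq\eps\}.$$
\end{problem}

\begin{remark}
The speed of \eqref{consys} is at most $2M$. A single run that yields error $\eps$ thus lasts at least $\cL(\eps)/(2M)$, even if the dynamics are observed at all of its states. Conversely, if $\|G^{-1}f\|\leq\sigma<1$ everywhere, any curve can be followed at speed $(1-\sigma)/M$. In that case, $\cL(\eps)$ has the order of the least duration of such a run.
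\end{remark}

Letters $c$ and $C$ denote positive constants that may change between occurrences. Outside of Section~\ref{neces}, all constants, and the meaning of ``small $\eps$'', depend only on $n$, $T$, $M$, $L_f$, $L_G$, and, where Assumption~\ref{a2} is used, $L_D$.

\section{Guaranteed Velocities}
\label{gvel}

We first form a known system from the data. Let $L=L_f+L_G$. For $z\in S$ and $x\in\RR^n$ with $\kappa=L\|G(z)^{-1}\|\|x-z\|\leq1$, define
$$\cE_{x,z}=f(z)+(1-\kappa)G(z)\cU,$$
and let $\cE_{x,z}=\emptyset$ if $\kappa>1$. This set is an ellipsoidal variant of the ball of \citet{Orn19}, in the spirit of \citet{ShaOrn22,ShaOrn23}. Let $\overline R_S$ be the set reachable from $0$ at time $T$ under $\dot x\in\bigcup_{z\in S}\cE_{x,z}$.

For the analysis, it is convenient to use a slower system. Fix a finite set $S_0\ni0$ with $2MLd(x,S_0)\leq1/2$ on $\BB(0;2MT)$. For $S\supseteq S_0$, let $P_S$ be the set reachable from $0$ at time $T$ under
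\begin{equation}
\label{proxy}
\dot x=f(x)+\beta_S(x)G(x)u,\qquad\beta_S(x)=\max\{1-2MLd(x,S),1/2\},\qquad u\in\cU.
\end{equation}
System \eqref{proxy} satisfies Assumption~\ref{a1} with larger constants that do not depend on $S$.

\begin{proposition}
\label{incl}
If $S\supseteq S_0$, then $R_{1/2}(T)\subseteq P_S\subseteq\overline R_S\subseteq R^\cG_S$.
\end{proposition}
\begin{proof}
The first inclusion follows from $\beta_S\geq1/2$. For the others, we compare support functions of the velocity sets. Trajectories of \eqref{proxy} from $0$ stay in $\BB(0;2MT)$. Let $x$ be in this ball, let $z\in S$ be nearest to $x$, and put $r=\|x-z\|$. Then $\kappa\leq MLr\leq1/4$. As $\|p\|\leq M\|G(x)^Tp\|$ for all $p$,
\begin{align*}
\ip{p}{f(z)}+(1-\kappa)\|G(z)^Tp\|&\geq\ip{p}{f(x)}+(1-\kappa)\|G(x)^Tp\|-Lr\|p\|\\
&\geq\ip{p}{f(x)}+\beta_S(x)\|G(x)^Tp\|.
\end{align*}
Hence, $P_S\subseteq\overline R_S$. Next, for any $(\hat f,\hat G)\in\cD_{con}(S)$, any $x$, and any $z\in S$,
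\begin{align*}
\ip{p}{\hat f(x)}+\|\hat G(x)^Tp\|&\geq\ip{p}{f(z)}+\|G(z)^Tp\|-L\|x-z\|\|p\|\\
&\geq\ip{p}{f(z)}+(1-\kappa)\|G(z)^Tp\|.
\end{align*}
Thus, $\cE_{x,z}\subseteq\hat f(x)+\hat G(x)\cU$, which gives $\overline R_S\subseteq R^{\hat f,\hat G}$.
\end{proof}

The next lemma relates a reserve of control authority to a margin in the state space.

\begin{lemma}
\label{margin}
For $0\leq a<b\leq1$,
$$R_a(T)+\BB(0;c(b-a))\subseteq R_b(T)\subseteq R_a(T)+\BB(0;C(b-a)).$$
\end{lemma}
\begin{proof}
If $\gamma$ is a trajectory with input $u$, then $\tilde\gamma(t)=\gamma(t)+th/T$ is a trajectory with input $u+G(\tilde\gamma)^{-1}(h/T+F(\gamma,u)-F(\tilde\gamma,u))$, which is within $C\|h\|$ of $u$. This gives the first inclusion. For the second, replace an input $u$ by $au/b$ and apply Gr\"onwall's inequality.
\end{proof}

An \textit{$a$-chain to $y$} is a function $\gamma:[0,T]\to\RR^n$ with $\gamma(0)=0$ and $\gamma(T)=y$ that has finitely many jumps, possibly including one at $T$, and is an $a$-trajectory between them. Its \textit{cost} is the sum of the sizes of its jumps plus $\int_0^Td(\gamma(t),S)\,dt$.

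\begin{lemma}
\label{chain}
There exists $c_1>0$ with the following property. If $S\supseteq S_0$, $a<1$, and there is an $a$-chain to $y$ of cost at most $c_1(1-a)$, then $y\in P_S$.
\end{lemma}
\begin{proof}
Apply the input of the chain to \eqref{proxy}. Since $1-\beta_S(\gamma)\leq2MLd(\gamma,S)$, the resulting trajectory satisfies
$$\|x(t)-\gamma(t)\|\leq Cc_1(1-a)+C\int_0^t\|x-\gamma\|.$$
Hence, $\|x(T)-y\|\leq Cc_1(1-a)$. For small $c_1$, the claim follows from the first inclusion of Lemma~\ref{margin}, applied to \eqref{proxy} with $b=1$.
\end{proof}

In particular, a grid of spacing $c\eps$ covering $\BB(0;2MT)$ has error at most $\eps$, so $\cN(\eps)\leq C\eps^{-n}$. To do better, we will let many chains share the same arcs.

\section{Reachable Set}
\label{reach}

This section concerns only the true dynamics. All of its statements hold uniformly for $a\in[1/2,1]$.

\begin{lemma}
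\label{balls}
There exist $c_0>0$, $K\geq0$, and $0<\rho_0\leq\min\{1,T/2\}$, with $K\rho_0^2\leq c_0/2$, such that the following holds. If $0<\rho\leq\rho_0$ and $y\in R_a(\rho,x)$, then
$$\BB(y+c_0\rho\bar m;\,c_0\rho-K\rho^3)\subseteq R_a(\rho,x)$$
for some $\bar m\in\BB(0;1)$. Under Assumption~\ref{a2}, we may take $K=0$.
\end{lemma}
\begin{proof}
Let $\gamma$ be an $a$-trajectory from $x$ to $y$ with input $u$. If an admissible input $u+v$ produces the trajectory $\gamma+h$ from $x$, then $\sup\|h\|\leq CV$, where $V=\int_0^\rho\|v\|$. As $\dot h=G(\gamma)v+O(\|h\|)$, the matrix $A(t)=G(\gamma(t))$ satisfies
\begin{equation}
\label{lin}
\Big\|h(\rho)-\int_0^\rho Av\Big\|\leq C\rho V.
\end{equation}
Under Assumption~\ref{a2}, we have the more precise expansion
\begin{equation}
\label{taylor}
\dot h=D_xF(\gamma,u)h+G(\gamma)v+O(\|h\|^2+\|h\|\|v\|).
\end{equation}
In that case we take instead $A(t)=W(\rho,t)G(\gamma(t))$, where $W$ is the transition matrix of $D_xF(\gamma,u)$, and \eqref{lin} holds with $CV^2$ on the right. In both cases, $\|A\|,\|A^{-1}\|\leq2M$ if $\rho_0$ is small.

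Put $c_0=1/(64M^3)$ and $q=(A^{-1})^Tu$. Define $m(t)=-q(t)/\|q(t)\|$ if $\|u(t)\|>1/4$, and $m(t)=0$ otherwise. For $\xi\in\BB(0;1)$, let $b=2c_0(m+\xi)$ and $v=A^{-1}b$. We claim that $\|u+v\|\leq a$. If $\|u\|\leq1/4$, this follows from $\|v\|\leq4Mc_0\leq1/4$. Otherwise, $\|q\|\geq1/(8M)$ and $\|m+\xi\|^2\leq2\ip{m}{m+\xi}$, so
$$\|u+v\|^2-\|u\|^2=2\ip{q}{b}+\|v\|^2\leq\Big(4M^2-\frac{\|q\|}{2c_0}\Big)\|b\|^2\leq0.$$

Let $h_\xi$ be the resulting value of $h(\rho)$; it is continuous in $\xi$. Let $\bar m$ be the mean of $m$ over $[0,\rho]$. For $\|\xi\|=1$, put $D=1+\ip{\bar m}{\xi}\geq0$. The mean of $\|m+\xi\|^2$ is at most $2D$, so $V\leq C\rho\sqrt D$. Fix $z\in\BB(c_0\rho\bar m;c_0\rho-K\rho^3)$. Then $\ip{z}{\xi}\leq c_0\rho D-K\rho^3$, while $\ip{\int_0^\rho Av}{\xi}=2c_0\rho D$. By \eqref{lin},
$$\ip{h_\xi-z}{\xi}\geq c_0\rho D+K\rho^3-C\rho^2\sqrt D,$$
which is nonnegative if $K$ is large. We then decrease $\rho_0$ so that $K\rho_0^2\leq c_0/2$. Under Assumption~\ref{a2}, the last term is replaced by $C\rho^2D$, and $K=0$ suffices for small $\rho_0$. By Brouwer's theorem, a continuous map on the unit ball whose inner product with $\xi$ is nonnegative at every unit vector $\xi$ has a zero. Thus, $h_\xi=z$ for some $\xi\in\BB(0;1)$.
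\end{proof}

\begin{lemma}
\label{cover}
For $t\in[T/2,T]$ and $0<w\leq1$, every $w$-separated subset of $\partial R_a(t)$ has at most $Cw^{1-n}$ elements.
\end{lemma}
\begin{proof}
Take an $a$-trajectory from $0$ to $y\in\partial R_a(t)$, and apply the preceding construction on $[t-\rho,t]$, in the version with $A=G(\gamma)$. Function $m$ then does not depend on $\rho$; let $\bar m_\rho$ be its mean over that interval. Since $y$ is not an interior point, $\|\bar m_\rho\|\geq1-C\rho^2$. The mean of $\|m-\bar m_\rho\|^2$ is thus at most $1-\|\bar m_\rho\|^2\leq C\rho^2$. It follows that $\|\bar m_{\rho'}-\bar m_\rho\|\leq C\rho$ for $\rho'\in[\rho/2,\rho]$ and, by summing a geometric series, for all $\rho'\in(0,\rho]$. Fix a small constant $\rho$, and let $\nu_y=\bar m_\rho/\|\bar m_\rho\|$ and $s_*=c_0\rho$. The balls obtained for all $\rho'\leq\rho$ now give
$$\BB(y+s\nu_y;s/2)\subseteq R_a(t)\qquad\textrm{for }0\leq s\leq s_*.$$

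Divide the bounded set $\partial R_a(t)$ into at most $C$ classes of diameter at most $s_*$, in each of which all $\nu_y$ are within $1/8$ of one unit vector $\nu$. Let $\pi$ be the orthogonal projection onto $\nu^\perp$. Take $y,y'$ in one class, ordered so that $s=\ip{y'-y}{\nu}\geq0$. State $y'$ is not interior to $\BB(y+s\nu;3s/8)\subseteq R_a(t)$. Hence, $\|\pi(y'-y)\|\geq3s/8$, which implies $\|\pi(y'-y)\|\geq\|y'-y\|/3$. The claim follows by comparing volumes in $\nu^\perp$.
\end{proof}

We can now show that a few states at time $t$ nearly generate the entire boundary at time $t+\rho$.

\begin{lemma}
\label{merge}
Let $0<\rho\leq\rho_0$, $T/2\leq t\leq T-\rho$, and $0<\delta\leq1$. There exists $Z\subseteq\partial R_a(t)$ with $|Z|\leq C(\delta\rho)^{-(n-1)/2}$ such that every $y\in\partial R_a(t+\rho)$ is within $C(\delta+K\rho^3)$ of $R_a(\rho,z)$ for some $z\in Z$.
\end{lemma}
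\begin{proof}
For $y\in\partial R_a(t+\rho)$, let $Q_y=\{x:y\in R_a(\rho,x)\}$. The flow generated by a fixed input is a homeomorphism, so $Q_y$ does not meet the interior of $R_a(t)$. Hence, $X=R_a(t)\cap\bigcup_yQ_y$ lies in $\partial R_a(t)$. Let $Z$ be a maximal $\sqrt{\delta\rho}$-separated subset of $X$. Lemma~\ref{cover} gives the bound on $|Z|$.

Given $y$, choose $x\in R_a(t)\cap Q_y$, then $x'\in Z$ with $\|x'-x\|\leq\sqrt{\delta\rho}$, and then $y'\in\partial R_a(t+\rho)$ with $x'\in Q_{y'}$. Put $r=c_0\rho$ and $\omega=K\rho^3$. We apply Lemma~\ref{balls} on $[t-\rho,t]$, and also to the reversed system $(-f,-G)$ starting from $y$ and $y'$. We obtain $p,p',q,q'\in\BB(0;1)$ such that the balls of radius $r-\omega$ around $x-rp$ and $x'-rp'$ lie in $R_a(t)$, and those around $x+rq$ and $x'+rq'$ lie in $Q_y$ and $Q_{y'}$, respectively.

Let $\zeta=(x'-x)/r$ and $\tau=\sqrt{(\delta+\omega)/\rho}$, so that $\|\zeta\|\leq C\tau$. The interiors of the first two balls do not meet the last two. Hence, each of the numbers
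\begin{equation}
\label{four}
\|p+q\|^2,\qquad\|p'+q'\|^2,\qquad\|p+q'+\zeta\|^2,\qquad\|p'+q-\zeta\|^2
\end{equation}
is at least $4(1-\omega/r)^2\geq4-C\tau^2$. By the parallelogram law, the first two bounds give $\|p-q\|\leq C\tau$ and $\|p'-q'\|\leq C\tau$. In the sum of the last two numbers, the term linear in $\zeta$ is $2\ip{\zeta}{(p-q)-(p'-q')}=O(\tau^2)$. As $\|p'+q\|\leq2$, we obtain $\|p+q'\|^2\geq4-C\tau^2$, and so $\|p-q'\|\leq C\tau$.

The bound on the third number in \eqref{four} also gives $\ip{\zeta}{p+q'}\geq-C\tau^2$. Since $\|p+q'-2q\|\leq C\tau$, it follows that $\ip{\zeta}{q}\geq-C\tau^2$, and thus $\|\zeta-q\|\leq1+C\tau^2$. Therefore,
$$d(x',Q_y)\leq Cr\tau^2+\omega\leq C(\delta+\omega).$$
Take an input that steers a nearest point of $Q_y$ to $y$, and apply it from $x'$. By Gr\"onwall's inequality, the endpoint is within $C(\delta+\omega)$ of $y$.
\end{proof}

\section{Sample Placement}
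\label{place}

We treat both degrees of regularity together. In this section, let
$$(\Phi(\eps),\Psi(\eps))=\begin{cases}(\eps^{-(2n+1)/3},\ \eps^{-(2n-2)/3})&\textrm{under Assumption~\ref{a1} alone,}\\(\Phi_n(\eps),\ \Psi_n(\eps))&\textrm{under Assumptions~\ref{a1} and~\ref{a2}.}\end{cases}$$

\begin{lemma}
\label{network}
For $a\in[1/2,1]$ and small $\eps$, there exists a sample set $S$ with $|S|\leq C\Phi(\eps)$ and $\ell(S)\leq C\Psi(\eps)$ such that every $y\in\partial R_a(T)$ admits an $a$-chain of cost at most $C\eps$.
\end{lemma}
\begin{proof}
Under Assumption~\ref{a1} alone, let $J=0$. Under Assumption~\ref{a2}, let $J$ be the largest integer with $2^J\eps^{1/3}\leq\rho_0$. For $0\leq j\leq J$, put
$$s_j=2^{J-j}\eps^{1/3},\qquad t_j=T-s_j,\qquad\delta_j=\frac\eps3\Big(\frac1{(j+1)^2}+\frac1{J+1}+\frac1{(J-j+1)^2}\Big),$$
and let $t_{J+1}=T$. Then $\delta_j\leq\eps$ and $\sum_j\delta_j\leq C\eps$. Let $Z_j\subseteq\partial R_a(t_j)$ be given by Lemma~\ref{merge} with $\rho=t_{j+1}-t_j\in\{s_j/2,s_j\}$ and $\delta=\delta_j$. We have $|Z_j|\leq C(\delta_js_j)^{-(n-1)/2}$, and in both cases $K\rho^3\leq C\delta_j$.

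Join $0$ to each state of $Z_0$ by an $a$-trajectory on $[0,t_0]$. For $j\geq1$ and each $z\in Z_j$, choose an $a$-trajectory on $[t_{j-1},t_j]$ that starts in $Z_{j-1}$ and ends within $C\delta_{j-1}$ of $z$. The arc assigned to $z\in Z_j$ has duration $\tau_j$, where $\tau_0=t_0$ and $\tau_j=s_j$ for $j\geq1$. Sample it at $\lceil\tau_j^2/\delta_j\rceil\leq2\tau_j^2/\delta_j$ equally spaced times, beginning with its initial time. The integral of $d(\cdot,S)$ over the arc is then at most $2M\delta_j$.

For each $y\in\partial R_a(T)$, there is also a final arc on $[t_J,T]$ that starts in $Z_J$ and ends within $C\delta_J$ of $y$. It stays within $Cs_J$ of $y$. By Lemma~\ref{cover}, all final arcs lie in the union of $Cs_J^{1-n}$ cubes of side $Cs_J$ centered on $\partial R_a(T)$. Sample each cube on a grid of spacing $\eps^{2/3}$. The integral of $d(\cdot,S)$ over any final arc is then at most $C\eps$. Following the arcs backward from $y$ produces a chain of cost at most $C\eps+C\sum_j\delta_j\leq C\eps$.

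It remains to count. Each grid has at most $C\eps^{-n/3}$ points, lies on a curve of length $C\eps^{(2-n)/3}$, and can be joined to $Z_J$ by a segment of length $C\eps^{1/3}$. These curves and segments, the arcs assigned to the sets $Z_j$, and segments across the jumps at their ends form a connected network. One curve traverses it using at most twice its total length. Thus,
\begin{align*}
|S|&\leq C\eps^{-(2n-1)/3}+C\sum_j(\delta_js_j)^{-(n-1)/2}\tau_j^2/\delta_j,\\
\ell(S)&\leq C\eps^{-(2n-3)/3}+C\sum_j(\delta_js_j)^{-(n-1)/2}\tau_j.
\end{align*}
Under Assumption~\ref{a1} alone, $\delta_0=\eps$, $s_0=\eps^{1/3}$, and $\tau_0\leq T$, which proves the claim. Under Assumption~\ref{a2}, $s_0>\rho_0/2$, so $\tau_j\leq Cs_j$ for all $j$. The two sums are then at most
$$C\sum_j\delta_j^{-(n+1)/2}s_j^{(5-n)/2}\qquad\textrm{and}\qquad C\sum_j\delta_j^{-(n-1)/2}s_j^{(3-n)/2}.$$
If the exponent of $s_j$ is positive, bound $\delta_j$ from below by its first summand. The geometric decay of $s_j$ then bounds the sum by a constant times the corresponding expression in \eqref{scale} at $s=1$. If the exponent is negative, the third summand similarly gives that expression at $s=\eps^{1/3}$. If it is zero, the second summand gives $C\eps^{-3}(J+1)^4$ and $C\eps^{-1}(J+1)^2$, respectively. These are the orders in \eqref{rates}, and the contributions of the grids do not exceed them.
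\end{proof}

To reach the interior states as well, we apply the lemma to a sequence of input bounds.

\begin{theorem}
\label{upper}
Let Assumption~\ref{a1} hold. For all small $\eps$, there exists a sample set $S$ such that every state of $R$ is within $\eps$ of $P_S\subseteq\overline R_S\subseteq R^\cG_S$, and
$$|S|\leq C\eps^{-(2n+1)/3},\qquad\ell(S)\leq C\eps^{-(2n-2)/3}.$$
If Assumption~\ref{a2} also holds, these bounds can be replaced by $|S|\leq C\Phi_n(\eps)$ and $\ell(S)\leq C\Psi_n(\eps)$.
\end{theorem}
\begin{proof}
Let $\theta\in(0,1)$ be a small constant. Put $\eta_i=(1-\theta)^i/2$ and $a_i=1-\eta_i$, and let $k$ be the least index with $\eta_k\leq\eps$. Let $S$ be the union of $S_0$ and the sets given by Lemma~\ref{network} for input bound $a_i$ and accuracy $\theta\eta_i$, $0\leq i<k$.

Take $y\in R_{a_{i+1}}(T)\setminus R_{a_i}(T)$ with $i<k$. Since $a_{i+1}-a_i=\theta\eta_i$, Lemma~\ref{margin} shows that $y$ is within $C\theta\eta_i$ of $\partial R_{a_i}(T)$. By altering the final jump, we obtain an $a_i$-chain to $y$ of cost at most $C\theta(1-a_i)$, with $C$ independent of $\theta$. Fix $\theta$ so that $C\theta\leq c_1$. Lemma~\ref{chain} gives $y\in P_S$. Also, $R_{a_0}(T)\subseteq P_S$ by Proposition~\ref{incl}. Hence, $R_{1-\eps}(T)\subseteq P_S$, and by Lemma~\ref{margin} every state of $R$ is within $C\eps$ of $P_S$.

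All the sets in the union contain $0$, and the numbers $\eta_0,\ldots,\eta_{k-1}$ form a geometric sequence above $\eps$. Summing gives $|S|\leq C\Phi(\eps)$ and $\ell(S)\leq C\Psi(\eps)$. Finally, replace $\eps$ by $\eps/C$.
\end{proof}

The set in Theorem~\ref{upper} depends on the true dynamics. Under Assumption~\ref{a2}, a coarse preliminary survey is enough to find a set with the same performance.

\begin{proposition}
\label{tworounds}
There is a deterministic rule that, given $n,T,M,L_f,L_G,L_D$, and a small $\eps$, selects a sample set $S$ in two rounds and achieves $e(S)\leq\eps$, $|S|\leq C\Phi_n(\eps)$, and $\ell(S)\leq C\Psi_n(\eps)$ for every system satisfying Assumptions~\ref{a1} and~\ref{a2}.
\end{proposition}
\begin{proof}
Let $h=\sqrt\eps$, and let $\varphi$ be the tensor product of centered cubic B-splines. Define
$$\tilde f(x)=\sum_{k\in\mathbb Z^n}f(hk)\varphi(x/h-k),$$
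and define $\tilde G$ in the same way. Function $\varphi$ is $C^2$ with compact support, and this formula reproduces affine functions. By subtracting from $f$ its first-order Taylor polynomial at $x$, we get $\|\tilde f-f\|\leq Ch^2$, $\|D\tilde f-Df\|\leq Ch$, and $\|D^2\tilde f\|\leq C$. The same holds for $\tilde G$. Thus, both systems satisfy Assumption~\ref{a2}, as well as Assumption~\ref{a1} with $M$, $L_f$, and $L_G$ increased by $1$. We use the increased constants for both, which can only shrink the GRS.

Let $S'$ be the set of Theorem~\ref{upper} for $(\tilde f,\tilde G)$. Its construction uses the model only on $\BB(0;2(M+1)T)$. It is therefore determined by a first round of $C\eps^{-n/2}$ lattice points, which lie on a curve of length $C\eps^{-(n-1)/2}$. These amounts are within the claimed bounds. The second round observes $S'$.

By Gr\"onwall's inequality, the reachable sets of $(f,G)$ and $(\tilde f,\tilde G)$ are within Hausdorff distance $C\eps$, and so are those of $(f,\beta_{S'}G)$ and $(\tilde f,\beta_{S'}\tilde G)$. Hence, every state of $R$ is within $C\eps$ of $P_{S'}\subseteq R^\cG_{S'}$. Adding the first round does not increase the error, and we conclude by rescaling $\eps$.
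\end{proof}

\begin{remark}
\label{trust}
Here $L_D$ only guides the placement. If its value is wrong, the states of $\overline R_S$ are still guaranteed to be reachable. One could instead require all consistent systems to obey the bound $L_D$, as \citet{Orn19} also suggests. Each of them would then be within $C\eps$ of $(\tilde f,\tilde G)$ on $\BB(0;2MT)$, so its velocity sets there would contain $f(x)+(1-C\eps)G(x)\cU$. The first round, of order $\eps^{-n/2}$, would thus suffice. The next section shows that guarantees resting on Lipschitz bounds alone require a higher power of $1/\eps$.
\end{remark}

\section{Necessary Amount of Data}
\label{neces}

In this section, Assumptions~\ref{a1}--\ref{a3} hold. Constants may depend on the system, but not on $S$ or $\eps$. Choose $\lambda\in(0,1/2]$ so that $L_G-\lambda M$ is a Lipschitz bound for $G$. Then $(f,(1-\lambda d_S)G)\in\cD_{con}(S)$. Consequently, every state of $R^\cG_S$ is the endpoint of a trajectory $\gamma$ of \eqref{consys} whose input satisfies
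\begin{equation}
\label{slow}
\|u(t)\|\leq1-\lambda d_S(\gamma(t)).
\end{equation}

We will compare such trajectories with optimal ones. For each unit vector $p$, choose a maximizer $y_p$ of $\ip{p}{\cdot}$ on $R$ and a trajectory $\gamma_p$, with input $u_p$, that ends at $y_p$. The maximum principle for free endpoints \citep{BrePic07} states that the solution of $\dot\psi_p=-D_xF(\gamma_p,u_p)^T\psi_p$, $\psi_p(T)=p$, satisfies
$$u_p=G(\gamma_p)^T\psi_p/\|G(\gamma_p)^T\psi_p\|$$
almost everywhere. Thus, $c\leq\|\psi_p\|\leq C$, and $(\gamma_p,\psi_p)$ follows the Hamiltonian flow of
$$H(x,\psi)=\ip{\psi}{f(x)}+\|G(x)^T\psi\|.$$
The vector field of this flow is locally Lipschitz on $\{\psi\neq0\}$. The flow preserves $H$ and commutes with positive scaling of $\psi$.

\begin{lemma}
\label{fan}
There exist a nonempty open subset $\Omega$ of the unit sphere and $0<\rho_1\leq\rho_0$ such that, for all $p,p'\in\Omega$ and $s,s'\in[0,\rho_1]$,
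$$\|\gamma_p(T-s)-\gamma_{p'}(T-s')\|\geq c(\|p-p'\|+|s-s'|).$$
\end{lemma}
\begin{proof}
By Lemma~\ref{balls} with $K=0$, state $y_p$ belongs to a ball of radius $r=c_0\rho_0$ contained in $R$. By maximality, its center is $y_p-rp$. Hence, $\ip{p'}{y_{p'}}\geq\ip{p'}{y_p-rp+rp'}$. Adding the symmetric inequality gives $\ip{p-p'}{y_p-y_{p'}}\geq r\|p-p'\|^2$, so
\begin{equation}
\label{gauss}
\|y_p-y_{p'}\|\geq r\|p-p'\|.
\end{equation}

Function $H(0,\cdot)$ is real analytic on the unit sphere, and $H(0,\psi)+H(0,-\psi)>0$. Its zero set on the sphere thus has measure zero. So does the image of that set under the Lipschitz map $\psi(0)\mapsto\psi(T)/\|\psi(T)\|$ defined by the flow from $x=0$. Therefore, $H(y_p,p)\neq0$ for almost all $p$. The maximizer $y_p$ is also unique for almost all $p$, since the support function of $R$ is differentiable almost everywhere. Fix $p_0$ with both properties, and let $v_0=\dot\gamma_{p_0}(T)$. Then $\ip{p_0}{v_0}=H(y_{p_0},p_0)\neq0$, and $y_p\to y_{p_0}$ as $p\to p_0$.

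Let $\eta>0$, and write $z=y_p-y_{p'}$. For a sufficiently small neighborhood $\Omega$ of $p_0$ and sufficiently small $\rho_1$, we have
$$\|p-p_0\|\leq\eta,\qquad\|\dot\gamma_p(T-s)-v_0\|\leq\eta,\qquad\|\gamma_p(T-s)-\gamma_{p'}(T-s)-z\|\leq\eta\|z\|.$$
The last bound holds because \eqref{gauss} and the Lipschitz continuity of the vector field give $\|\dot\gamma_p-\dot\gamma_{p'}\|\leq C\|z\|$. Also, $\ip{p}{z}\geq0\geq\ip{p'}{z}$ implies $|\ip{p_0}{z}|\leq\eta\|z\|$.

Put $\Delta=\gamma_p(T-s)-\gamma_{p'}(T-s')$ and $\Sigma=\|z\|+|s-s'|$. Then $\|\Delta-z+(s-s')v_0\|\leq\eta\Sigma$. Taking the component along $p_0$ gives $|s-s'|\leq C(\|\Delta\|+\eta\Sigma)$, and the same bound for $\|z\|$ follows. For small $\eta$, we obtain $\Sigma\leq C\|\Delta\|$, and \eqref{gauss} completes the proof.
\end{proof}

The next lemma shows that deviation from an optimal trajectory and distance from the samples share one budget across all stages.

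\begin{lemma}
\label{energy}
After decreasing $\rho_1$, there exists $C_1\geq1$ such that the following holds for all $0<\eps<\rho_1$ and all unit vectors $p$. Let $\gamma$ be a trajectory of \eqref{consys} satisfying \eqref{slow} and $\|\gamma(T)-y_p\|\leq\eps$. Put $h=\gamma-\gamma_p$ and
$$E(s)=\|\dot h(T-s)\|^2+\frac{\|h(T-s)\|^2}{s^2}+d_S(\gamma(T-s)).$$
Then $\int_\eps^{\rho_1}E(s)\,ds\leq C_1\eps$.
\end{lemma}
\begin{proof}
Let $v=u-u_p$, $t_1=T-\rho_1$, and $I=[t_1,T]$. By \eqref{slow},
$$2\ip{u_p}{v}=\|u\|^2-1-\|v\|^2\leq-\lambda d_S(\gamma)-\|v\|^2.$$
Using \eqref{taylor} and the equation for $\psi_p$, we get
\begin{equation}
\label{diss}
\begin{split}
\frac{d}{dt}\ip{\psi_p}{h}&=\|G(\gamma_p)^T\psi_p\|\ip{u_p}{v}+O(\|h\|^2+\|h\|\|v\|)\\
&\leq-c(\|v\|^2+d_S(\gamma))+C\|h\|^2.
\end{split}
\end{equation}
Consider also the trajectory that follows $\gamma$ until $t_1$ and then uses $u_p$. Its difference $\tilde h$ from $\gamma_p$ satisfies $\|\tilde h\|\leq C\|h(t_1)\|$ on $I$, and $\ip{p}{\tilde h(T)}\leq0$ by the choice of $y_p$. The first line of \eqref{diss}, applied to $\tilde h$ with $v=0$, gives $\ip{\psi_p(t_1)}{h(t_1)}\leq C\|h(t_1)\|^2$. As $\ip{p}{h(T)}\geq-\eps$, integrating \eqref{diss} yields
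$$\int_I(\|v\|^2+d_S(\gamma))\leq C\eps+C\sup_I\|h\|^2.$$
Gr\"onwall's inequality, applied backward from $T$, gives $\sup_I\|h\|^2\leq C\eps^2+C\rho_1\int_I\|v\|^2$. None of these constants depends on $\rho_1$. For small $\rho_1$, it follows that $\int_I(\|v\|^2+d_S(\gamma))\leq C\eps$. Since $\|\dot h\|\leq C(\|h\|+\|v\|)$, also $\int_I\|\dot h\|^2\leq C\eps$. The middle term of $E$ is now bounded by Hardy's inequality,
$$\int_0^{\rho_1}\frac{\|h(T-s)-h(T)\|^2}{s^2}\,ds\leq4\int_I\|\dot h\|^2,$$
together with $\int_\eps^\infty\|h(T)\|^2s^{-2}\,ds\leq\eps$.
\end{proof}

\begin{theorem}
\label{lower}
Every system satisfying Assumptions~\ref{a1}--\ref{a3} has
$$\cN(\eps)\asymp\Phi_n(\eps)\qquad\textrm{and}\qquad\cL(\eps)\asymp\Psi_n(\eps),$$
with constants that may depend on the system, the assumed bounds, and $T$.
\end{theorem}
\begin{proof}
The upper bounds are in Theorem~\ref{upper}. Let $e(S)\leq\eps$, with $\eps$ small. For every $p\in\Omega$ there is then a trajectory as in Lemma~\ref{energy}. Choose one, and denote its function $E$ by $E_p$.

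Put $s_j=4^j(C_1\eps)^{1/3}$ for $0\leq j<J$, where $J$ is the largest integer with $2s_{J-1}\leq\rho_1$. Then $J\asymp\log(1/\eps)$ and $s_{J-1}>\rho_1/8$. For $\delta\in(0,C_1\eps]$ to be chosen later, let $w_j=\sqrt{\delta s_j}$ and $b_j=\delta/s_j$. These numbers satisfy
\begin{equation}
\label{order}
\delta\leq b_j\leq w_j\leq(C_1\eps)^{1/3}s_j.
\end{equation}
Let $\Omega_j=\{p\in\Omega:\int_{s_j}^{2s_j}E_p\leq\delta\}$. Denote by $\mu_j$ the spherical measure of the closure of $\Omega_j$, and by $\mu>0$ that of $\Omega$.

We first count the samples near one trajectory. Let $p\in\Omega_j$. We have $E_p\leq2b_j$ on a subset $I'$ of $[s_j,2s_j]$ of measure at least $s_j/2$. For $s\in I'$, state $\gamma(T-s)$ is within $3w_j$ of $\gamma_p(T-s)$ and within $2b_j$ of $S$. By Lemma~\ref{fan} and the Cauchy--Schwarz inequality,
$$\|\gamma(T-s)-\gamma(T-s')\|\geq c|s-s'|-\sqrt{\delta|s-s'|}\qquad\textrm{for }s,s'\in[s_j,2s_j].$$
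By \eqref{order}, the right side is at least $5b_j$ whenever $|s-s'|\geq C_2b_j$, for a suitable constant $C_2$. Take a maximal $C_2b_j$-separated subset of $I'$ and, for each of its elements $s$, a sample nearest to $\gamma(T-s)$. We obtain at least $cs_j/b_j$ samples. They are $b_j$-separated and lie within $5w_j$ of the arc $\gamma_p([T-2s_j,T-s_j])$.

Now let $p$ range over a maximal $C_3w_j$-separated subset of $\Omega_j$, which has at least $c\mu_jw_j^{1-n}$ elements. If $C_3$ is large, Lemma~\ref{fan} shows that samples selected for different $p$ are at least $w_j\geq b_j$ apart. By the same lemma and \eqref{order}, samples selected at stages $j<j'$ are at distance at least
$$cs_{j'}/2-10w_{j'}\geq w_{j'}\geq\max\{b_j,b_{j'}\}.$$
Thus, the open balls of radius $b_j/2$ around the samples of stage $j$, taken over all $j$, are disjoint. A curve containing $S$ visits the center of each ball and a point outside of it, and so has length at least $b_j/2$ in that ball. We conclude that
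\begin{equation}
\label{count}
|S|\geq c\,\delta^{-(n+1)/2}\sum_{j<J}\mu_js_j^{(5-n)/2},\qquad\ell(S)\geq c\,\delta^{-(n-1)/2}\sum_{j<J}\mu_js_j^{(3-n)/2}.
\end{equation}

Take first $\delta=C_1\eps$. By Lemma~\ref{energy}, $\Omega_j=\Omega$ for all $j$. The terms $j=J-1$ and $j=0$ in \eqref{count} prove the bound on $|S|$ for $n\neq5$ and the bound on $\ell(S)$ for $n\neq3$.

Take next $\delta=2C_1\eps/J$. The intervals $[s_j,2s_j]$ are disjoint, so Lemma~\ref{energy} shows that every $p\in\Omega$ lies in at least $J/2$ of the sets $\Omega_j$. Hence, $\sum_j\mu_j\geq J\mu/2$. Now \eqref{count} gives $|S|\geq c\eps^{-3}J^4$ for $n=5$ and $\ell(S)\geq c\eps^{-1}J^2$ for $n=3$.
\end{proof}

\section{Examples}
\label{exa}

We give two constructions in which Assumption~\ref{a2} fails. The first shows that the general bounds of Theorem~\ref{upper} are sharp. The second shows that no deterministic rule attains the bound on $|S|$. In both, $f=0$ and $\lambda=\min\{L_G/3,1/4\}$, and $I_n$ denotes the identity matrix.

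\subsection{Fast Corridors}

Let $\Theta$ be a nonempty set of unit vectors, and let $\Gamma=\{t\theta:t\geq0,\ \theta\in\Theta\}$. The system
\begin{equation}
\label{corr}
\dot x=(1-\lambda d_\Gamma(x))u
\end{equation}
satisfies Assumptions~\ref{a1} and~\ref{a3}, and is fastest on the rays of $\Gamma$. We show that each sufficiently isolated ray needs its own samples.

\begin{lemma}
\label{rays}
There exists a constant $A$, independent of $\Theta$, such that the following holds for small $\eps$. If $k$ elements of $\Theta$ are each at distance at least $A\eps^{2/3}$ from all other elements, then system \eqref{corr} has $\cN(\eps)\geq ck/\eps$ and $\cL(\eps)\geq ck$.
\end{lemma}
\begin{proof}
Let $e(S)\leq\eps$, and let $\theta$ be one of the $k$ elements. Put $\hat g=1-\lambda d_\Gamma-\lambda d_S\in[1/2,1]$. Then $(0,\hat gI_n)\in\cD_{con}(S)$. As $T\theta\in R$, there is a curve $\gamma$ from $0$ with $\|\dot\gamma\|\leq\hat g(\gamma)$ and $\|\gamma(T)-T\theta\|\leq\eps$. Write $\gamma=\alpha\theta+z$ with $z\perp\theta$. Then $t-\eps\leq\alpha(t)\leq t$. From $\dot\alpha^2+\|\dot z\|^2\leq\hat g(\gamma)$ and $1-\dot\alpha^2\leq2(1-\dot\alpha)$, we obtain
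\begin{equation}
\label{budget}
\int_0^T\big(\|\dot z\|^2+\lambda d_\Gamma(\gamma)+\lambda d_S(\gamma)\big)\,dt\leq2\eps.
\end{equation}

Put $r=TA\eps^{2/3}/30$, so that $\eps<r<1$ for small $\eps$. For $t\geq T/2$, we have $\alpha(t)\geq T/3$. The distance from $\alpha\theta$ to the ray through another $\theta'\in\Theta$ is then at least $\alpha\|\theta-\theta'\|/2\geq5r$. Hence, $d_\Gamma(\gamma)=\|z\|$ whenever $t\geq T/2$ and $\|z\|\leq r$.

We claim that $\|z\|<r$ on $[T/2,T]$. Otherwise, since $\|z(T)\|\leq\eps$, there is a last time $t_1\geq T/2$ at which $\|z\|=r$. Following the device of \citet{ModMor77}, we apply the inequality of arithmetic and geometric means in \eqref{budget}:
$$2\eps\geq\int_{t_1}^T2\sqrt{\lambda\|z\|}\,\|\dot z\|\,dt\geq\frac43\sqrt\lambda\,(r^{3/2}-\eps^{3/2}).$$
As $r^{3/2}=(TA/30)^{3/2}\eps$, this is impossible if $A$ is large.

Let $b=(1+8/(\lambda T))\eps$, so that $b\leq r$ for small $\eps$. By \eqref{budget}, $d_S(\gamma)\leq b$ on a subset of $[T/2,T]$ of measure at least $T/4$. That subset contains at least $c/\eps$ times that are $4b$-separated. The corresponding values of $\alpha$ are $3b$-separated, so the nearest samples are $b$-separated. They lie within $2r$ of the segment $[T/3,T]\theta$, and segments for different $\theta$ are at least $5r$ apart. Thus, $S$ contains a $b$-separated set of at least $ck/\eps$ points, which gives both bounds.
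\end{proof}

\begin{theorem}
\label{rough}
Taking suprema over all systems that satisfy Assumption~\ref{a1},
$$\sup_{f,G}\cN(\eps)\asymp\eps^{-(2n+1)/3},\qquad\sup_{f,G}\cL(\eps)\asymp\eps^{-(2n-2)/3}.$$
Moreover, one fixed system satisfying Assumptions~\ref{a1} and~\ref{a3} has $\cN(\eps)=\eps^{-(2n+1)/3+o(1)}$ and $\cL(\eps)=\eps^{-(2n-2)/3+o(1)}$ as $\eps\to0$.
\end{theorem}
\begin{proof}
Theorem~\ref{upper} gives all upper bounds. For the first claim, apply Lemma~\ref{rays} to a maximal $A\eps^{2/3}$-separated subset $\Theta$ of the sphere, for which $k\geq c\eps^{-2(n-1)/3}$.

For the second claim, consider for $j\geq10$ the spherical caps of radius $1/(10j^2)$ around the points $(\cos(1/j),\sin(1/j),0,\ldots,0)$. The $j$-th cap is at distance at least $1/(2j^2)\geq2^{-j}$ from the others. Let $\Theta_j$ be a maximal $2^{-j}$-separated subset of that cap, and let $\Theta=\bigcup_j\Theta_j$. Given a small $\eps$, take the largest $j$ with $2^{-j}\geq A\eps^{2/3}$. Lemma~\ref{rays} applies with
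$$k=|\Theta_j|\geq c(2^j/j^2)^{n-1}\geq c\,\eps^{-2(n-1)/3}\log^{-2(n-1)}(1/\eps).\qedhere$$
\end{proof}

\subsection{Hidden Shortcuts}

Our second construction is the standard adversary argument of information-based complexity \citep{Traetal88}. It shows that Proposition~\ref{tworounds} has no counterpart under Assumption~\ref{a1} alone.

\begin{proposition}
\label{blind}
Consider a deterministic rule that selects at most $N$ states, each based on the dynamics observed at the earlier ones. For some system satisfying Assumption~\ref{a1}, the selected set has $e(S)\geq cN^{-1/n}$.
\end{proposition}
\begin{proof}
Let $S$ be the set selected for the system $(0,I_n)$. The rule makes the same observations, and so selects the same set, when the true system is $(0,(1+\lambda d_S)I_n)$. For the latter system, $(0,I_n)\in\cD_{con}(S)$, so $R^\cG_S\subseteq\BB(0;T)$.

Balls of radius $cN^{-1/n}$ around $S$ cover at most half of the volume of $\BB(0;T)$. Integrating $d_S$ in polar coordinates gives a unit vector $\theta$ with $\int_0^Td_S(s\theta)\,ds\geq cN^{-1/n}$. The true system reaches $T\theta$ in time
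$$\int_0^T\frac{ds}{1+\lambda d_S(s\theta)}\leq T-\frac\lambda2\int_0^Td_S(s\theta)\,ds.$$
By continuing along the ray, it reaches a state of norm at least $T+cN^{-1/n}$ at time $T$.
\end{proof}

\section{Conclusions and Future Work}
\label{conc}

For bounded, uniformly fully actuated systems, this paper determines how quickly exact observations of local dynamics can close the gap between the GRS and the true reachable set. With Lipschitz derivatives and a conservative bound $L_G$, every system in a given dimension requires the same order of data. Without that smoothness, narrow corridors raise the exponents. In both settings, a simple set of guaranteed velocities attains the optimal order.

Several questions remain. Our constants are not sharp, and we have not studied their growth with $n$ and $T$ or the computational cost of placing the samples. For merely Lipschitz dynamics, we do not know how many observations a randomized rule needs; the answer lies between the orders $\eps^{-(2n+1)/3}$ and $\eps^{-n}$. Finally, our proofs use full actuation to move between neighboring trajectories, and they use exact observations. Underactuation or noise may lead to different exponents.

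\begin{thebibliography}{99}

\bibitem[Barles et~al.(2009)]{Baretal09}
G.~Barles, P.~Cardaliaguet, O.~Ley, and A.~Monteillet. Uniqueness results for nonlocal Hamilton--Jacobi equations. \textit{Journal of Functional Analysis}, 257:1261--1287, 2009.

\bibitem[Bhore and T\'oth(2020)]{BhoTot20}
S.~Bhore and C.~D. T\'oth. On Euclidean Steiner $(1+\epsilon)$-spanners. arXiv:2010.02908, 2020.

\bibitem[Bressan and Piccoli(2007)]{BrePic07}
A.~Bressan and B.~Piccoli. \textit{Introduction to the Mathematical Theory of Control}. American Institute of Mathematical Sciences, 2007.

\bibitem[Cannarsa and Frankowska(2006)]{CanFra06}
P.~Cannarsa and H.~Frankowska. Interior sphere property of attainable sets and time optimal control problems. \textit{ESAIM: Control, Optimisation and Calculus of Variations}, 12:350--370, 2006.

\bibitem[Dietrich et~al.(2025)]{Dieetal25}
E.~Dietrich, R.~Devonport, S.~Tu, and M.~Arcak. Data-driven reachability with scenario optimization and the holdout method. arXiv:2504.06541, 2025.

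\bibitem[Djeumou et~al.(2020)]{Djeetal20}
F.~Djeumou, A.~P. Vinod, E.~Goubault, S.~Putot, and U.~Topcu. On-the-fly control of unknown systems: From side information to performance guarantees through reachability. arXiv:2011.05524, 2020.

\bibitem[Dudley(1974)]{Dud74}
R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \textit{Journal of Approximation Theory}, 10:227--236, 1974.

\bibitem[Frost et~al.(2026)]{Froetal26}
D.~Frost, K.~Kokado, and C.~D. T\'oth. Euclidean Steiner shallow-light trees in higher dimensions. arXiv:2605.26633, 2026.

\bibitem[Huang et~al.(2026)]{Huaetal26}
Y.~Huang, Z.~Zhang, A.~Hafez, W.~Wu, P.~Xie, Z.~Zeng, and A.~Alanwar. Certifying plans under model mismatch: A trilemma for reachability from scarce data. arXiv:2608.02453, 2026.

\bibitem[Liu et~al.(2026)]{Liuetal26}
J.~Liu, I.~Tabbara, H.~Sibai, and E.~Mallada. On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity. arXiv:2607.18606, 2026.

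\bibitem[Mather(1991)]{Mat91}
J.~N. Mather. Action minimizing invariant measures for positive definite Lagrangian systems. \textit{Mathematische Zeitschrift}, 207:169--207, 1991.

\bibitem[Meng et~al.(2024)]{Menetal24}
Y.~Meng, T.~Shafa, J.~Wei, and M.~Ornik. Online learning and control synthesis for reachable paths of unknown nonlinear systems. arXiv:2403.03413, 2024.

\bibitem[Modica and Mortola(1977)]{ModMor77}
L.~Modica and S.~Mortola. Un esempio di $\Gamma$-convergenza. \textit{Bollettino dell'Unione Matematica Italiana B}, 14:285--299, 1977.

\bibitem[Ornik(2019)]{Orn19}
M.~Ornik. Guaranteed reachability for systems with unknown dynamics. arXiv:1910.00803, 2019.

\bibitem[Ornik et~al.(2017)]{Ornetal17}
M.~Ornik, A.~Israel, and U.~Topcu. Control-oriented learning on the fly. arXiv:1709.04889, 2017.

\bibitem[Shafa and Ornik(2022)]{ShaOrn22}
T.~Shafa and M.~Ornik. Maximal ellipsoid method for guaranteed reachability of unknown fully actuated systems. In \textit{61st IEEE Conference on Decision and Control}, pages 5002--5007, 2022.

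\bibitem[Shafa and Ornik(2023)]{ShaOrn23}
T.~Shafa and M.~Ornik. Reachability of nonlinear systems with unknown dynamics. \textit{IEEE Transactions on Automatic Control}, 68(4):2407--2414, 2023.

\bibitem[Shafa and Ornik(2024)]{ShaOrn24}
T.~Shafa and M.~Ornik. Guaranteed reachability on Riemannian manifolds for unknown nonlinear systems. arXiv:2404.09850, 2024.

\bibitem[Solomon(2015)]{Sol15}
S.~Solomon. Euclidean Steiner shallow-light trees. \textit{Journal of Computational Geometry}, 6(2):113--139, 2015.

\bibitem[Traub et~al.(1988)]{Traetal88}
J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski. \textit{Information-Based Complexity}. Academic Press, 1988.

\end{thebibliography}

\end{document}
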